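\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,lmodern}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
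\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Rapid mixing of Gibbs sampling for two-layer Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior distribution of a two-layer neural network can be explored by resampling one neuron at a time. We consider regression with $m$ bounded neurons and prove that this Gibbs sampler contracts relative entropy at the optimal rate, of order $1/m$ per update, as soon as the contribution of one neuron to the vector of fitted values is below the noise level by a factor of order $\log^{3/2}m$. The result holds for every data set, activation, prior and input dimension. In the feature learning scaling with $n$ observations, it requires a width of order $\sqrt n\log^{3/2}n$. For mean-field networks at temperature $\lambda$, it requires a width nearly linear in $1/\lambda$. These thresholds are sharp up to logarithmic factors. We deduce polynomial-time samplers for ReLU networks in fixed dimension and for quadratic networks in any dimension, and a finite-width logarithmic Sobolev inequality whose constant is asymptotically that of a single neuron.
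\end{abstract}

\textbf{Keywords:} Bayesian neural network, Gibbs sampler, tensorization of entropy.

\textbf{MSC 2020 subject classifications:} primary 60J22; secondary 62F15, 68T07.

\tableofcontents

\section{Introduction}

Bayesian neural networks \citep{Neal} are a standard model for prediction with uncertainty in machine learning. Their use relies on Markov chain Monte Carlo methods, and considerable effort has gone into finding out whether these methods reach the posterior distribution, see e.g.\ \citet{IVHW}. The question is difficult even with one hidden layer, because the posterior is not log-concave and the likelihood couples all the neurons.

Existing guarantees mostly concern heavily overparametrized networks. \citet{Hron} prove that a reparametrized posterior approaches the prior when the width $m$ tends to infinity and the data are fixed. \citet{MB} obtain a polynomial-time sampler for smooth two-layer networks with $\ell^1$-constrained weights. At a fixed noise level, they need a number of parameters at least quadratic in the sample size $n$. Another line of work considers mean-field networks, whose Gibbs measure at temperature $\lambda$ is a tempered posterior. At infinite width, the convergence of the Langevin dynamics is governed by the logarithmic Sobolev constant $\rho$ of a single neuron \citep{NWS,Chizat}. At finite width, \citet{Wang} proves an inequality that requires a width of order at least $1/\rho$, where the general lower bound on $\rho$ is exponentially small in $1/\lambda$. \citet{CNZ} allow any width, with a constant that is exponential in a power of $1/\lambda$. These results leave open the regime of moderate width and low temperature, in which the neurons move far from the prior and learn features. Is sampling the network in this regime any harder than sampling one of its neurons?

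The problem is related to Glauber dynamics for spin systems with strong repulsive interactions. Two neurons interact with a strength $\kappa$, defined in Equation~\eqref{eq:kappa} below. Conditions on the spectrum of the interaction, such as that of \citet{EKZ} for Ising models, amount in the worst case to $m\kappa\lesssim1$. \citet{MS} go further for Ising models with a negative spectral outlier. The sign of the interaction can also be exploited through Bochner identities and trickle-down theorems, see \citet{KKO} and the recent works of \citet{Goebel} and \citet{BLO}. Here the spins are arbitrary vectors, the rank of the interaction is unrestricted, and bounding second-order terms pair by pair leaves an error of order $m\kappa^2$. We need to handle values of $\kappa$ for which this error is large.

We show that sampling the network reduces to sampling single neurons once $\kappa\log^3m$ is small. More precisely, relative entropy with respect to the posterior tensorizes over the neurons almost as it does for a product measure. The Gibbs sampler then needs a logarithmic number of updates per neuron, whereas it may need $e^{c\kappa}$ updates when $\kappa$ is large. The proof is an induction on the width that alternates two steps. A trickle-down argument doubles the width and loses a constant factor in two covariance bounds. An approximate linear response identity, which is our main technical contribution, recovers this loss at the price of a small fraction of the noise variance.

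The paper is organized in the following way. Section~\ref{sec:main} describes the model and the samplers, states the tensorization inequality (Theorem~\ref{thm:tensor}) and the mixing bounds (Theorem~\ref{thm:mixing}), and gives two further properties of the posterior. Section~\ref{sec:prelim} collects the tools of the induction. The main results are proved in Section~\ref{sec:proofs} and the tools in Appendix~\ref{sec:appendix}.

\section{Setting and main results}\label{sec:main}

\subsection{Setting and notation}

\textbf{Bayesian two-layer networks}. The data $(x_i,y_i)_{1\le i\le n}$, with $x_i\in\R^p$ and $y_i\in\R$, are fixed and arbitrary. We identify a function with its values on the inputs, and write $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$, $\|f\|_n^2=\langle f,f\rangle_n$ and $Y=\|y\|_n$. The Euclidean norm is denoted by $|\cdot|$.

A neuron is a function $\phi_a:\R^p\to\R$ that depends measurably on a parameter $a$ in a standard Borel space $\Theta$. The parameter may include inner weights, a bias and an outer weight. The network with width $m\ge2$ and output scale $V>0$ is
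\[
f_\theta=\frac Vm\sum_{j=1}^m\phi_{\theta_j},\qquad \theta=(\theta_1,\dots,\theta_m)\in\Theta^m.
\]
Under the prior, the $\theta_j$ are independent with distribution $\pi$. For Gaussian noise with variance $\sigma^2$, the posterior is
\begin{equation}\label{eq:posterior}
\mu(\rmd\theta)\propto e^{-U(\theta)}\,\pi^{\otimes m}(\rmd\theta),\qquad U(\theta)=\frac n{2\sigma^2}\|y-f_\theta\|_n^2.
\end{equation}
Our results are expressed in terms of
\begin{equation}\label{eq:kappa}
\kappa=\frac{nV^2}{m^2\sigma^2},\qquad \beta=\frac{nV(Y+V)}{m\sigma^2},\qquad L=\lceil\log_2m\rceil .
\end{equation}
The first quantity is the signal-to-noise ratio of one neuron. The second one bounds the tilt that the data exert on a neuron, and it can be arbitrarily large.

\begin{example}\label{ex:scalings}
Three scalings are of particular interest:
\begin{itemize}
\item \textbf{feature learning}, where $V$ and $\sigma$ are fixed, so that $\kappa\asymp n/m^2$;
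\item \textbf{Gaussian process scaling}, where $V=\sqrt m$ and $\sigma$ is fixed, so that $\kappa\asymp n/m$;
\item \textbf{mean-field networks at temperature $\lambda$}, where $V$ is fixed and $\sigma^2=\lambda n/m$. Then $\kappa=V^2/(\lambda m)$ and $\beta=V(Y+V)/\lambda$, and $\mu$ is the invariant measure of the mean-field Langevin dynamics with $m$ particles.
\end{itemize}
\end{example}

\textbf{Neuron-wise samplers}. Let $\theta_{-j}=(\theta_i)_{i\neq j}$. Expanding the square in~\eqref{eq:posterior} gives the conditional distribution of one neuron,
\begin{equation}\label{eq:conditional}
\mu(\rmd a\mid\theta_{-j})\propto\exp\Big(\langle r,\phi_a\rangle_n-\frac\kappa2\|\phi_a\|_n^2\Big)\pi(\rmd a),
\quad r=\frac{nV}{m\sigma^2}\Big(y-\frac Vm\sum_{i\ne j}\phi_{\theta_i}\Big).
\end{equation}

\begin{algorithm}\label{algo:gibbs} Gibbs update.
\begin{itemize}
\item Input: network parameter $\theta$.
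\item Procedure: draw $j$ uniformly in $\{1,\dots,m\}$ and replace $\theta_j$ by a draw from~\eqref{eq:conditional}.
\end{itemize}
\end{algorithm}

The second sampler only needs draws from the prior and evaluations of the loss.

\begin{algorithm}\label{algo:softmax} Softmax update.
\begin{itemize}
\item Parameter: $K\ge2$.
\item Input: network parameter $\theta$.
\item Procedure:
\begin{enumerate}
\item Draw $j$ uniformly. Set $a_1=\theta_j$ and draw $a_2,\dots,a_K$ independently from $\pi$.
\item For each $k$, compute the value $U_k$ of $U$ when $\theta_j$ is replaced by $a_k$.
\item Replace $\theta_j$ by $a_k$ with probability $e^{-U_k}/\sum_{l}e^{-U_l}$.
\end{enumerate}
\end{itemize}
\end{algorithm}

This is iterated sampling importance resampling \citep{ALV} applied to one neuron. Softmax selection among $K$ random proposals is also the splitting rule for boosted trees studied by \citet{DD}, and as they do we control it through its density with respect to the proposal distribution.

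\subsection{Assumptions}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass:bounded}
For all $a\in\Theta$, $\|\phi_a\|_n\le1$.
\end{assumption}

It implies $\|f_\theta\|_n\le V$, and $\|r\|_n\le\beta$ in~\eqref{eq:conditional}. No continuity is required. The next assumption is used only for the softmax sampler and for the risk bound.

\begin{assumption}\label{ass:dimension}
There exist $d\ge1$ and $D\ge2$ such that, for all $a\in\Theta$ and $t\in(0,1]$,
\[
\pi\big(\{a':\|\phi_{a'}-\phi_a\|_n\le t\}\big)\ge(t/D)^d.
\]
\end{assumption}

\begin{example}\label{ex:relu}
Suppose $|x_i|\le1$ and consider ReLU neurons $\phi_{(s,w)}(x)=s\max(w\cdot x,0)$, with $(s,w)$ uniform on $\{-1,1\}\times\mathbb S^{p-1}$. The sphere is covered by $(3/t)^p$ caps of radius $t$. Hence both assumptions hold, with $d=p$ and $D=6$.
\end{example}

\subsection{Convergence to the posterior distribution}

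For $F\ge0$, let $\Ent(F)=\E[F\log F]-\E[F]\log\E[F]$, with expectations under $\mu$. We write $\Ent(F\mid\theta_{-j})$ for the same quantity under $\mu(\cdot\mid\theta_{-j})$. Set
\[
\gamma=10^4\sqrt{\kappa L^3}.
\]
We have not tried to optimize the numerical constant.

\begin{theorem}\label{thm:tensor}
For every $F\ge0$ with finite entropy,
\begin{equation}\label{eq:tensor}
(1-\gamma)\Ent(F)\le\sum_{j=1}^m\E\big[\Ent(F\mid\theta_{-j})\big].
\end{equation}
The same holds if the neurons have different priors $\pi_1,\dots,\pi_m$.
\end{theorem}

For a product measure, this inequality holds with $\gamma=0$ and cannot be improved. In the three scalings of Example~\ref{ex:scalings}, the condition $\gamma\le1/2$ holds respectively when
\[
m\gtrsim\sqrt n\,\log^{3/2}n,\qquad m\gtrsim n\log^3n,\qquad m\gtrsim\lambda^{-1}\log^3(2+\lambda^{-1}).
\]
These widths do not depend on the responses, the input dimension or the prior.

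We turn to the samplers. Let $\nu_t$ be the distribution of the parameter after $t$ updates, and let $\KL$ denote relative entropy.

\begin{theorem}\label{thm:mixing}
Assume $\gamma\le1/2$ and let $\nu_0$ be arbitrary.
\begin{enumerate}[(i)]
\item Algorithm~\ref{algo:gibbs} satisfies $\KL(\nu_t\,\|\,\mu)\le e^{-t/(2m)}\KL(\nu_0\,\|\,\mu)$.
\item Under Assumption~\ref{ass:dimension}, Algorithm~\ref{algo:softmax} with $K\ge6D^d(1+\beta)^d$ satisfies
\[
\KL(\nu_t\,\|\,\mu)\le e^{-t/(4m)}\KL(\nu_0\,\|\,\mu).
\]
\end{enumerate}
In both cases, if $\nu_0$ is the prior, then $\KL(\nu_t\,\|\,\mu)\le\epsilon$ as soon as
\[
t\ge4m\log\frac{n(Y+V)^2}{2\sigma^2\epsilon}.
\]
\end{theorem}

A softmax update costs $O(nK)$ neuron evaluations. For ReLU networks in fixed dimension, the total running time is therefore polynomial in $n$, $m$, the inverse temperature and $\log(1/\epsilon)$. The dimension enters only through the problem of drawing one neuron. As $\beta$ grows, that problem approaches the maximization of the correlation between a neuron and a residual, which is hard in general \citep[see][]{Bach}. When it is tractable, point (i) applies in high dimension as well.

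\begin{example}
Suppose $|x_i|\le1$ and consider quadratic neurons $s_j(w_j\cdot x)^2$, with signs $s_j$ fixed in advance and $w_j$ uniform on $\mathbb S^{p-1}$. Point (i) remains valid, since it only uses~\eqref{eq:tensor}. The density~\eqref{eq:conditional} is proportional to $\exp(w^\top Aw)$, with $\|A\|_{\mathrm{op}}\le\beta$, times a factor in $[e^{-\kappa/2},1]$. \citet{GLLR} sample exactly from the density proportional to $\exp(w^\top Aw)$ on the sphere, in expected time polynomial in $p$ and $\|A\|_{\mathrm{op}}$. The extra factor is handled by rejection. When $\gamma\le1/2$, the posterior can thus be sampled in expected time polynomial in $p$ as well.
\end{example}

The condition on $\kappa$ is necessary up to logarithmic factors.

\begin{proposition}\label{prop:lower}
Let $m$ be even and $\kappa\ge1$. Take $\phi_a(x)=\operatorname{sign}(a\cdot x)$ with $\pi$ standard Gaussian, inputs that are positive multiples of one nonzero vector, and $y=0$. There exists $\nu_0$ with $\KL(\nu_0\,\|\,\mu)=\log2$ such that every Markov chain that preserves $\mu$ and changes at most one neuron per step satisfies
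\[
\|\nu_t-\mu\|_{\mathrm{TV}}\ge1/4\qquad\text{for all }t\le e^{2\kappa}/48.
\]
\end{proposition}

The worst-case number of updates is thus nearly linear in $m$ when $\kappa\log^3m$ is small, and superpolynomial when $\kappa/\log m\to\infty$. Up to logarithmic factors, the critical widths in Example~\ref{ex:scalings} are $\sqrt n$, $n$ and $1/\lambda$.

\subsection{Further properties of the posterior distribution}

We first consider the Langevin dynamics, with $\Theta$ a Euclidean space. A probability measure satisfies a logarithmic Sobolev inequality with constant $\rho$ if $\rho\Ent(F^2)\le2\E|\nabla F|^2$ for all smooth bounded $F$.

\begin{proposition}\label{prop:lsi}
Assume $\gamma<1$. Suppose that, for all $\|r\|_n\le\beta$, the probability measure proportional to $e^{\langle r,\phi_a\rangle_n}\pi(\rmd a)$ satisfies a logarithmic Sobolev inequality with constant $\rho$. Then $\mu$ satisfies one with constant $(1-\gamma)e^{-\kappa/2}\rho$.
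\end{proposition}

The hypothesis is the one-neuron inequality used at infinite width by \citet{NWS} and \citet{Chizat}. For the squared loss, its constant therefore carries over to the particle system up to a factor $1-o(1)$ as soon as $\lambda m/\log^3m\to\infty$, however small $\rho$ is.

Next we check that the posterior is statistically useful at the critical width.

\begin{proposition}\label{prop:risk}
Suppose that Assumption~\ref{ass:dimension} holds and that $y_i=f^*(x_i)+\sigma\epsilon_i$, with independent standard Gaussian $\epsilon_i$ and $f^*=V\int\phi_a\,\pi^*(\rmd a)$ for some probability measure $\pi^*$. Then, for a universal constant $C$,
\[
\E_\epsilon\int\|f_\theta-f^*\|_n^2\,\mu(\rmd\theta)\le C\bigg(\sigma V\sqrt{\frac{d\log(Dn)}n}+\frac{V^2}m+\frac{\sigma^2md\log(Dm)}n\bigg).
\]
\end{proposition}

For fixed $V,\sigma,D$ and $m\asymp\sqrt n\log^{3/2}n$, the bound is $O(d\,n^{-1/2}\log^{5/2}n)$. For comparison, on ReLU classes of this kind the minimax exponent tends to $1/2$ as the dimension grows, while the exponent of linear methods, including Gaussian process regression, tends to $0$ \citep{PN}. At the smallest width allowed by the condition $m\kappa^2\lesssim1$, the same bound would only give the exponent $1/3$.

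\begin{remark}
The proof of Theorem~\ref{thm:tensor} uses both the Gaussian form of the likelihood and the boundedness of the neurons. It does not cover the logistic loss, which is allowed by \citet{Wang} and \citet{CNZ}, nor outer weights with unbounded support. We do not claim that the power of the logarithm is optimal.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

This section introduces a class of finite models and the results needed to run an induction over it. The proofs are in Appendix~\ref{sec:appendix}.

\subsection{Finite systems and spectral independence}

\begin{definition}
Let $k\ge1$ and $\tau>0$. A $(k,\tau)$-system is a probability measure on a product $\Theta_1\times\dots\times\Theta_k$ of finite sets, of the form
\[
\mu(\theta)\propto\exp\Big(-\frac{|y-S|^2}{2\tau}\Big)\prod_{j=1}^k\pi_j(\theta_j),\qquad S=\sum_{j=1}^kg_j(\theta_j),
\]
where $y\in\R^n$, the weights $\pi_j$ are positive and $g_j:\Theta_j\to\R^n$ satisfies $|g_j|\le1$. We denote by $\eta_k(\tau)\ge1$ and $c_k(\tau)$ the smallest constants such that, for every $(k,\tau)$-system and all real functions $h_j$,
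\[
\Var\Big(\sum_jh_j(\theta_j)\Big)\le\eta_k(\tau)\sum_j\Var\big(h_j(\theta_j)\big),\qquad \Cov(S)\preceq c_k(\tau)\,\tau I.
\]
\end{definition}

The first inequality is spectral independence \citep{ALO}. The class of systems is stable under changes of the weights $\pi_j$, and conditioning on one coordinate gives a $(k-1,\tau)$-system. Both constants are nondecreasing in $k$, since a set $\Theta_j$ may be a singleton. We also have the trivial bounds $\eta_k(\tau)\le k$ and $c_k(\tau)\le k^2/\tau$.

The next two lemmas are instances of known arguments. The first relies on the trickle-down theorem of \citet{Opp}, and the second on entropic independence \citep{AJKPV}. We include their proofs because the constants matter.

\begin{lemma}\label{lem:doubling}
Let $k\ge2$. If $\eta_k(\tau)\le6/5$ and $c_k(\tau)\le2$, then $\eta_{2k}(\tau)\le2$ and $c_{2k}(\tau)\le12$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
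If $\eta_m(\tau)\le1+\alpha$ with $\alpha<1$, then every $(m,\tau)$-system satisfies~\eqref{eq:tensor} with $\alpha L$ in place of $\gamma$.
\end{lemma}

\subsection{Influences under a shift of the observation}

Consider a $(k,\tau')$-system $\mu$ with marginals $\mu_j$. Let $\Omega$ be the set of triples $\omega=(j,a,a')$ with $a,a'\in\Theta_j$. For $b:\Omega\to\mathbb C$, define
\[
\|b\|_\Omega^2=\sum_{\omega\in\Omega}q(\omega)|b(\omega)|^2,\qquad q(j,a,a')=\mu_j(a)\mu_j(a').
\]
For $v\in\mathbb C^n$, we write $v\cdot S=\sum_iv_iS_i$ and
\[
\E^v[H]=\frac{\E[He^{-v\cdot S/\tau'}]}{\E[e^{-v\cdot S/\tau'}]},\qquad
\E^v[H\mid\theta_j=a]=\frac{\E[He^{-v\cdot S/\tau'}\mid\theta_j=a]}{\E[e^{-v\cdot S/\tau'}\mid\theta_j=a]}.
\]
When $v$ is real, these are expectations in the system with observation $y-v$.

Spectral independence bounds the total influence of the coordinates on a function $H$. The following result shows that, with a little more noise, such a bound still holds when each influence is evaluated at a different, complex, observation.

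\begin{proposition}\label{prop:shift}
Assume $\eta_k(\tau)\le2$ and $c_k(\tau)\le12$. Let $0<\delta\le\tau/24$ and $\tau'=\tau+\delta$. Consider a $(k,\tau')$-system, a centered real function $H$ of $\theta$, and vectors $v_\omega\in\mathbb C^n$ with $|v_\omega|^2\le\delta/8$. Then the denominators above do not vanish at $v=v_\omega$, and as functions of $\omega=(j,a,a')$,
\begin{align}
\big\|\E^{v_\omega}[H\mid\theta_j=a]\big\|_\Omega^2&\le\frac{4k}3\Var(H),\label{eq:crude}\\
\big\|\E^{v_\omega}[H\mid\theta_j=a]-\E^{v_\omega}[H]\big\|_\Omega^2&\le16\Var(H).\label{eq:shift}
\end{align}
\end{proposition}

\subsection{Differences and derivatives of holomorphic functions}

A bound on the unit increments of a function does not control its derivative, because of periodic components. For a function that is holomorphic on a large disc, these components contribute an exponentially small error.

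\begin{lemma}\label{lem:newton}
Let $R\ge8$ and let $\chi$ be holomorphic near the disc $\{|s|\le R\}$, with values in a finite-dimensional Hilbert space. Assume $\|\chi(s)\|\le M$ for $|s|\le R$ and, for some fixed vector $z$,
\[
\|\chi(s+1)-\chi(s)+z\|\le B\qquad\text{for }|s|\le R-1.
\]
Then
\[
\|\chi(1)-\chi(0)-\chi'(0)\|\le\frac2R\big(B+2^{-\lfloor R/4\rfloor}M\big).
\]
\end{lemma}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:tensor}}

We first show that the constants lost in Lemma~\ref{lem:doubling} can be recovered. The central estimate~\eqref{eq:response} is a quantitative form of the linear response approximation of mean-field theory \citep[see e.g.][]{KR}.

\begin{lemma}\label{lem:improve}
Let $k\ge2$ and assume $\eta_k(\tau)\le2$ and $c_k(\tau)\le12$. Let $\delta\le\tau/24$ be such that $R=\sqrt{\delta/32}$ satisfies $R\ge\max(160,4\lceil\log_2k\rceil)$. Then
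\[
\eta_k(\tau+\delta)\le1+\frac{32}R\le\frac65,\qquad c_k(\tau+\delta)\le2.
\]
\end{lemma}

\begin{proof}
Fix a $(k,\tau')$-system, with $\tau'=\tau+\delta$, and centered functions $h_j$ such that $H=\sum_jh_j(\theta_j)$ has variance $1$. Define
\[
\bar h_j(a)=\E[H\mid\theta_j=a],\qquad u=\Cov(S,H)\in\R^n,\qquad e_j=\bar h_j-h_j+\frac{u\cdot g_j}{\tau'}.
\]
We claim that
\begin{equation}\label{eq:response}
\sum_j\Var\big(e_j(\theta_j)\big)\le(16/R)^2.
\end{equation}
For $\omega=(j,a,a')$, let $g_\omega=g_j(a')-g_j(a)$. Consider the three functions of $s\in\mathbb C$, with values in $\mathbb C^\Omega$, given by
\begin{gather*}
\chi(s)_\omega=\E^{sg_\omega}[H\mid\theta_j=a],\qquad \chi_1(s)_\omega=\E^{sg_\omega}[H\mid\theta_j=a'],\\
\chi_0(s)_\omega=\E^{sg_\omega}[H].
\end{gather*}
If $|s|\le R$, then $|sg_\omega|^2\le4R^2=\delta/8$. By Proposition~\ref{prop:shift}, the three functions are holomorphic near this disc, and on it
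\[
\|\chi\|_\Omega\le\sqrt{4k/3},\qquad \|\chi-\chi_0\|_\Omega\le4,\qquad \|\chi_1-\chi_0\|_\Omega\le4.
\]
The last bound uses the symmetry of $q$ in $a$ and $a'$.

Changing $\theta_j$ from $a$ to $a'$ multiplies the weight of $\theta_{-j}$ by $\exp(-g_\omega\cdot\sum_{i\ne j}g_i(\theta_i)/\tau')$, up to a constant. Since $H$ is additive, it follows that
\begin{equation}\label{eq:delay}
\chi_1(s)_\omega=\chi(s+1)_\omega+h_j(a')-h_j(a),\qquad |s|\le R-1.
\end{equation}
As $\|\chi_1-\chi\|_\Omega\le8$, Lemma~\ref{lem:newton} applies with $B=8$ and $M=\sqrt{4k/3}\le k\le2^{\lfloor R/4\rfloor}$. It gives $\|\chi(1)-\chi(0)-\chi'(0)\|_\Omega\le18/R$. Cauchy's estimate gives $\|\chi'(0)-\chi_0'(0)\|_\Omega\le4/R$. Moreover $\chi_0'(0)_\omega=-u\cdot g_\omega/\tau'$, so that by~\eqref{eq:delay} at $s=0$,
\[
\big(\chi(1)-\chi(0)-\chi_0'(0)\big)_\omega=e_j(a')-e_j(a).
\]
The squared norm of the right-hand side is $2\sum_j\Var(e_j)$, and it is at most $(22/R)^2$. This proves~\eqref{eq:response}.

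For families of one-coordinate functions, write $[h,h']=\sum_j\Cov(h_j,h_j')$ and $\|h\|^2=[h,h]$. For every $h'$ we have $[\bar h,h']=\Cov(H,\sum_jh'_j)$. In particular $[\bar h,h]=1$, and pairing the definition of $e$ with $\bar h$ yields
\begin{equation}\label{eq:energy}
\|\bar h\|^2+\frac{|u|^2}{\tau'}=[\bar h,h]+[\bar h,e].
\end{equation}
Dropping the second term gives $\|\bar h\|\le\|h\|+\|e\|$. Hence $1=[\bar h,h]\le\|h\|(\|h\|+16/R)$. The number $x=1/\|h\|$ therefore satisfies $x^2\le1+16x/R$, which implies $x\le2$ and then $x^2\le1+32/R$. By homogeneity, this is the bound on $\eta_k(\tau')$.

Now let $c\tau'$ be the largest eigenvalue of $\Cov(S)$, which we may assume positive, and let $w$ be a unit eigenvector. Take $H=w\cdot(S-\E S)/\sqrt{c\tau'}$. Then $|u|^2=c\tau'$, and~\eqref{eq:energy} becomes
\[
c=1+[\bar h,e]-\|\bar h\|^2\le1+\|e\|^2/4\le2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
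We may assume $\gamma<1$. Set
\[
\delta=\frac1{32\kappa L},\qquad \tau_l=\frac1\kappa-(L-l)\delta\quad(0\le l\le L),\qquad R=\sqrt{\frac\delta{32}}=\frac1{32\sqrt{\kappa L}}.
\]
Then $\tau_l\ge31/(32\kappa)\ge24\delta$ and $R\ge300L$. We prove by induction on $l=1,\dots,L$ that
\begin{equation}\label{eq:induction}
\eta_{2^l}(\tau_l)\le1+32/R,\qquad c_{2^l}(\tau_l)\le2.
\end{equation}
By Lemma~\ref{lem:improve}, it is enough to have $\eta_{2^l}(\tau_{l-1})\le2$ and $c_{2^l}(\tau_{l-1})\le12$. For $l=1$, this follows from the trivial bounds. For $l\ge2$, it follows from the induction hypothesis and Lemma~\ref{lem:doubling}.

Since $m\le2^L$, Equation~\eqref{eq:induction} gives $\eta_m(1/\kappa)\le1+1024\sqrt{\kappa L}$. By Lemma~\ref{lem:entropy}, every $(m,1/\kappa)$-system satisfies~\eqref{eq:tensor}. By the chain rule for entropy, \eqref{eq:tensor} is equivalent to
\begin{equation}\label{eq:han}
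\sum_{j=1}^m\Ent\big(\E[F\mid\theta_{-j}]\big)\le(m-1+\gamma)\Ent(F).
\end{equation}

It remains to pass to the posterior. Let $g(a)=n^{-1/2}(\phi_a(x_i))_{i\le n}$ and $\tilde y=my/(V\sqrt n)$. Then $|g|\le1$ and $U=\frac\kappa2|\tilde y-\sum_jg(\theta_j)|^2$. Assume first that $F$ is bounded above and away from zero, and take a refining sequence of finite partitions generating the $\sigma$-field of $\Theta$. Replace each $g(\theta_j)$ and $F$ by their conditional expectations under the prior, given the cells containing $\theta_1,\dots,\theta_m$. After discarding null cells, this defines an $(m,1/\kappa)$-system, for which~\eqref{eq:han} holds. By martingale convergence, the approximations of $F$ and $e^{-U}$ converge almost everywhere, and they are uniformly bounded above and away from zero. Dominated convergence gives~\eqref{eq:han} for $\mu$ and $F$.

For a general $F$ with finite entropy, apply this to $(F\vee t^{-1})\wedge t$ and let $t\to\infty$. The right-hand side converges by dominated convergence, and the left-hand side is lower semicontinuous under $L^1$ convergence.
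\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing} and of Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $P$ be the kernel of Algorithm~\ref{algo:gibbs}. If $\nu$ has density $F$ with respect to $\mu$, then $\nu P$ has density $\frac1m\sum_j\E[F\mid\theta_{-j}]$. Convexity of the entropy and~\eqref{eq:han} give
\[
\KL(\nu P\,\|\,\mu)\le\Big(1-\frac1{2m}\Big)\KL(\nu\,\|\,\mu),
\]
which proves (i).

For (ii), fix $j$ and $\theta_{-j}$, and let $w$ be the density of~\eqref{eq:conditional} with respect to $\pi$. All residuals satisfy $\|y-f_\theta\|_n\le Y+V$, so that
\[
|\log w(a)-\log w(a')|\le\beta\|\phi_a-\phi_{a'}\|_n.
\]
Integrate $w$ over the ball of radius $1/(1+\beta)$ around $a$. By Assumption~\ref{ass:dimension}, we get $w(a)\le eD^d(1+\beta)^d\le K/2$.

Starting from $\theta_j=a$, the update either keeps $a_1=a$ or selects one of the fresh proposals. The second possibility has the sub-probability density
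\[
Q(a,a')=(K-1)\,\E\bigg[\frac{w(a')}{w(a)+w(a')+\sum_{k=3}^Kw(a_k)}\bigg]
\]
with respect to $\pi(\rmd a')$, where the expectation is over $a_3,\dots,a_K$. Since $w(a)Q(a,a')$ is symmetric, the update preserves $\mu$. By Jensen's inequality, as in \citet{ALV},
\[
Q(a,a')\ge\frac{K-1}{K+(K-2)}\,w(a')=\frac{w(a')}2.
\]
The kernel of Algorithm~\ref{algo:softmax} can thus be written $(P+P')/2$, where $P'$ is a Markov kernel that preserves $\mu$. Such a kernel does not increase relative entropy, and (ii) follows from (i) by convexity.

The last statement follows from $\KL(\pi^{\otimes m}\,\|\,\mu)\le\sup U\le n(Y+V)^2/(2\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Neuron $j$ takes the same value $s_j\in\{-1,1\}$ on all inputs, and $U=\kappa Z^2/2$ with $Z=\sum_js_j$. Under the prior, $Z$ is even and its most likely value is $0$. Therefore
\[
\mu(Z\ne0)\le2\sum_{k\ge1}e^{-2\kappa k^2}\le3e^{-2\kappa}.
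\]
By symmetry, $\mu(s_1=1)=1/2$. Let $\nu_0=\mu(\cdot\mid s_1=1)$, so that $\nu_t\le2\mu$ for all $t$. A step that changes $s_1$ has $Z\ne0$ before or after it, and so has probability at most $12e^{-2\kappa}$. For $t\le e^{2\kappa}/48$, we obtain $\nu_t(s_1=1)\ge3/4$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:lsi} and~\ref{prop:risk}}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
The distribution~\eqref{eq:conditional} is obtained from one of the measures in the hypothesis by adding to the log-density a function with oscillation at most $\kappa/2$. By the perturbation lemma of \citet{HS}, it satisfies the inequality with constant $e^{-\kappa/2}\rho$. We conclude by applying~\eqref{eq:tensor} to $F^2$ and bounding each term of the sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Let $G=\sup_a|\sum_i\epsilon_i\phi_a(x_i)|$ and $W(\theta)=n\|f_\theta-f^*\|_n^2/(2\sigma^2)$. Up to an additive constant, $U$ differs from $W$ by at most $2VG/\sigma$. By Jensen's inequality,
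\[
\int W\,\rmd\mu\le\log\int e^W\rmd\mu\le\frac{4VG}\sigma-\log\int e^{-W}\rmd\pi^{\otimes m}.
\]
Drawing $m$ neurons independently from $\pi^*$ shows that some $\theta^*$ satisfies $\|f_{\theta^*}-f^*\|_n^2\le V^2/m$. This is Maurey's argument, see \citet{Barron}. With prior probability at least $(D\sqrt m)^{-md}$, every $\phi_{\theta_j}$ is within $m^{-1/2}$ of $\phi_{\theta_j^*}$, in which case $\|f_\theta-f^*\|_n^2\le4V^2/m$. Hence
\[
\int\|f_\theta-f^*\|_n^2\,\mu(\rmd\theta)\le\frac{8\sigma VG}n+\frac{4V^2}m+\frac{2\sigma^2md\log(D\sqrt m)}n.
\]
By Assumption~\ref{ass:dimension} and a packing argument, the neurons admit a $2n^{-1/2}$-net with at most $(D\sqrt n)^d$ elements. The Gaussian maximal inequality gives
\[
\E_\epsilon G\le2\sqrt n+\sqrt{2n\log\big(2(D\sqrt n)^d\big)},
\]
and the result follows.
\end{proof}

\appendix

\section{Proofs related to Section~\ref{sec:prelim}}\label{sec:appendix}

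\subsection{Proof of Lemmas~\ref{lem:doubling} and~\ref{lem:entropy}}

In this subsection $\tau$ is fixed and omitted from the notation.

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
For $l\ge2$, let $\zeta_l=(\eta_l-1)/(l-1)$. Consider a system with $l+1$ coordinates. On families $(h_j)$ of centered functions, with squared norm $\sum_j\Var(h_j)$, the map $(h_j)\mapsto(\E[H\mid\theta_j])$, where $H=\sum_jh_j$, is self-adjoint with quadratic form $\Var(H)$. Suppose its largest eigenvalue is $\eta=1+l\zeta>1$, and let $(h_j)$ be a unit eigenvector. We have $\zeta<1$. Indeed, $\eta=l+1$ would force the variables $h_j(\theta_j)$ to be almost surely equal, hence constant because the system has full support.

Since $\sum_{i\ne j}\E[h_i\mid\theta_j]=l\zeta h_j$, the Cauchy--Schwarz inequality gives $\sum_{i\ne j}\Var(\E[h_i\mid\theta_j])\ge l\zeta^2\Var(h_j)$. Conditioning on $\theta_j$, we obtain
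\begin{align*}
\eta-\eta^2\Var(h_j)=\E\Var(H\mid\theta_j)&\le\eta_l\sum_{i\ne j}\E\Var(h_i\mid\theta_j)\\
&\le\eta_l\big(1-\Var(h_j)-l\zeta^2\Var(h_j)\big).
\end{align*}
Summing over $j$ gives $(1+l\zeta)\,l(1-\zeta)\le\eta_l\,l(1-\zeta^2)$, that is, $\zeta/(1+\zeta)\le\zeta_l$. Thus $1/\zeta_{l+1}\ge1/\zeta_l-1$, with the convention $1/0=\infty$. By assumption $1/\zeta_k\ge5(k-1)$, so that $1/\zeta_{2k}\ge4k-5\ge2k-1$. This means $\eta_{2k}\le2$.

Now let $k\le l<2k$. In a system with $l+1$ coordinates, let $F=w\cdot S$ with $|w|=1$, and $h_j=\E[F\mid\theta_j]$. From $\sum_j\Var(h_j)=\Cov(F,\sum_jh_j)$ and $\eta_{l+1}\le2$, we deduce $\sum_j\Var(h_j)\le2\Var(F)$. The law of total variance gives
\[
(l+1)\Var(F)=\sum_j\big(\E\Var(F\mid\theta_j)+\Var(h_j)\big)\le(l+1)c_l\tau+2\Var(F).
\]
Hence $c_{l+1}\le c_l(l+1)/(l-1)$, and
\[
c_{2k}\le\frac{2k(2k-1)}{k(k-1)}\,c_k\le6c_k\le12.\qedhere
\]
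\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\eta=1+\alpha$ and consider a system with $k\le m$ coordinates. For positive functions $z_j$ on $\Theta_j$, define
\[
\Psi(z)=\log\E\prod_jz_j(\theta_j)^{1/\eta}.
\]
Its second derivative at $z$ in the direction $(z_jh_j)_j$ is
\[
\eta^{-2}\Var_z\Big(\sum_jh_j\Big)-\eta^{-1}\sum_j\E_z[h_j^2]\le0,
\]
where the index $z$ refers to the system with weights $\pi_jz_j^{1/\eta}$. So $\Psi$ is concave, and its tangent at $z=1$ gives $\Psi(z)\le\eta^{-1}\sum_j(\E z_j-1)$.

By continuity and homogeneity we may take $F>0$ with $\E F=1$. For $z_j=\E[F\mid\theta_j]$ we get $\Psi(z)\le0$. The inequality $\E[FG]\le\Ent(F)+\log\E e^G$, with $G=\eta^{-1}\sum_j\log z_j$, yields
\[
\sum_j\Ent\big(\E[F\mid\theta_j]\big)\le\eta\Ent(F).
\]
By the chain rule, $(k-\eta)\Ent(F)\le\sum_i\E\Ent(F\mid\theta_i)$.

Suppose that all systems with $k-1$ coordinates satisfy~\eqref{eq:tensor} with a constant $A_{k-1}>0$ in place of $1-\gamma$. Applying this conditionally on each $\theta_i$, we find
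\[
(k-\eta)A_{k-1}\Ent(F)\le(k-1)\sum_j\E\Ent(F\mid\theta_{-j}).
\]
We can therefore take $A_k=A_{k-1}(1-\alpha/(k-1))$, starting from $A_1=1$. Finally $A_m\ge1-\alpha\sum_{k<m}1/k\ge1-\alpha L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shift}}

We treat a part of the noise as an additional variable. Its distribution turns out to be strongly log-concave, which allows a two-scale argument of the kind used by \citet{BB} and \citet{MB}. Let $(\theta,\xi)$ have joint density proportional to
\[
\exp\Big(-\frac{|\xi|^2}{2\delta}-\frac{|y-\xi-S|^2}{2\tau}\Big)\prod_j\pi_j(\theta_j),\qquad\xi\in\R^n.
\]
The marginal of $\theta$ is the given $(k,\tau')$-system. Given $\xi$, the distribution of $\theta$ is a $(k,\tau)$-system. Given $\theta$, the vector $\xi$ is Gaussian with mean $\delta(y-S)/\tau'$ and a fixed covariance. For complex variables, $\Var(F)$ stands for $\E|F-\E F|^2$.

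\begin{lemma}\label{lem:poincare}
Under the assumptions of Proposition~\ref{prop:shift}, the following hold for functions that are smooth in $\xi$ and grow at most exponentially together with their gradients.
\begin{enumerate}[(i)]
\item $\Var(G(\xi))\le2\delta\,\E|\nabla G(\xi)|^2$, and the same is true conditionally on $\theta_j=a$.
\item $\Var(F(\theta,\xi))\le3\,\E\Var(F\mid\xi)+4\delta\,\E|\nabla_\xi F|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider real functions. The Hessian of the negative log-density of $\xi$ is
\[
\Big(\frac1\delta+\frac1\tau\Big)I-\frac{\Cov(S\mid\xi)}{\tau^2}\succeq\Big(\frac1\delta-\frac{12}\tau\Big)I\succeq\frac I{2\delta}.
\]
The inequality of \citet{BL} then gives (i). Conditioning on $\theta_j=a$ amounts to replacing $\Theta_j$ by $\{a\}$, and the same computation applies.

For (ii), let $G(\xi)=\E[F\mid\xi]$. We have $\nabla G=\E[\nabla_\xi F\mid\xi]-\Cov(S,F\mid\xi)/\tau$ and $|\Cov(S,F\mid\xi)|^2\le12\tau\Var(F\mid\xi)$. By (i),
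\[
\Var(G)\le4\delta\,\E|\nabla_\xi F|^2+\frac{48\delta}\tau\,\E\Var(F\mid\xi).
\]
Since $48\delta/\tau\le2$, the law of total variance completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Let $Z_\omega=\exp(v_\omega\cdot\xi/\delta)$. Then $\E[Z_\omega\mid\theta]$ is a nonzero constant times $\exp(-v_\omega\cdot S/\tau')$. Also $|\nabla Z_\omega|^2\le|Z_\omega|^2/(8\delta)$, so Lemma~\ref{lem:poincare}~(i) gives $\Var(Z_\omega)\le\E|Z_\omega|^2/4$, and likewise under conditioning. In other words,
\begin{equation}\label{eq:reverse}
\E|Z_\omega|^2\le\frac43|\E Z_\omega|^2,\qquad \E\big[|Z_\omega|^2\bigm|\theta_j=a\big]\le\frac43\big|\E[Z_\omega\mid\theta_j=a]\big|^2.
\end{equation}
In particular the denominators do not vanish, and
\[
\E^{v_\omega}[H]=\frac{\E[HZ_\omega]}{\E Z_\omega},\qquad \E^{v_\omega}[H\mid\theta_j=a]=\frac{\E[HZ_\omega\mid\theta_j=a]}{\E[Z_\omega\mid\theta_j=a]}.
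\]
By the Cauchy--Schwarz inequality, the squared modulus of the last ratio is at most $\frac43\E[H^2\mid\theta_j=a]$. Summing against $q$ proves~\eqref{eq:crude}.

We prove~\eqref{eq:shift} by duality. For $b\in\mathbb C^\Omega$, define the random variable
\[
\mathcal Ab=\sum_{\omega=(j,a,a')}q(\omega)b(\omega)\bigg(\frac{\1_{\{\theta_j=a\}}Z_\omega}{\E[\1_{\{\theta_j=a\}}Z_\omega]}-\frac{Z_\omega}{\E Z_\omega}\bigg).
\]
It is centered and satisfies
\[
\E[H\,\mathcal Ab]=\sum_\omega q(\omega)b(\omega)\big(\E^{v_\omega}[H\mid\theta_j=a]-\E^{v_\omega}[H]\big).
\]
Let $N$ be the norm of the linear map $\mathcal A$ from $(\mathbb C^\Omega,\|\cdot\|_\Omega)$ to $L^2$. It is finite because $\Omega$ is finite, and it is enough to show $N^2\le16$. We bound the two terms in Lemma~\ref{lem:poincare}~(ii).

First, $\mathcal Ab$ is the sum of a function of $\xi$ and of $\sum_jF_j(\theta_j,\xi)$, where
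\[
F_j(a,\xi)=\sum_{a'}\mu_j(a')\,b(j,a,a')\frac{Z_{(j,a,a')}}{\E[Z_{(j,a,a')}\mid\theta_j=a]}.
\]
We use $\eta_k(\tau)\le2$ conditionally on $\xi$, then Jensen's inequality in $a'$ and~\eqref{eq:reverse}. This gives
\[
\E\Var(\mathcal Ab\mid\xi)\le2\sum_j\E|F_j(\theta_j,\xi)|^2\le\frac83\|b\|_\Omega^2.
\]
Second, the range of $\mathcal A$ is stable under differentiation. We have $\partial_{\xi_i}\mathcal Ab=\mathcal Ab_i$ with $b_i(\omega)=b(\omega)(v_\omega)_i/\delta$, and hence
\[
\E|\nabla_\xi\mathcal Ab|^2\le N^2\sum_{i=1}^n\|b_i\|_\Omega^2\le\frac{N^2}{8\delta}\|b\|_\Omega^2.
\]
Lemma~\ref{lem:poincare}~(ii) now gives $\E|\mathcal Ab|^2\le(8+N^2/2)\|b\|_\Omega^2$ for every $b$. Thus $N^2\le8+N^2/2$, that is, $N^2\le16$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:newton}}

\begin{proof}
Let $J=\lfloor R/4\rfloor$ and let $P$ be the polynomial of degree at most $J$ that interpolates $\chi$ at $0,1,\dots,J$. With $\Delta$ the forward difference operator, Newton's formula gives
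\[
P'(0)=\chi(1)-\chi(0)+\sum_{l=2}^J\frac{(-1)^{l-1}}l\Delta^l\chi(0).
\]
Set $\Gamma=\Delta\chi+z$. For $l\ge2$, the vector $\Delta^l\chi(0)=\Delta^{l-1}\Gamma(0)$ is an average of $\Gamma^{(l-1)}$ over $[0,l-1]$. Discs of radius $R/2$ centered in $[0,J]$ are contained in $\{|s|\le R-1\}$. By Cauchy's estimate and $2J/R\le1/2$,
\[
\|\Delta^l\chi(0)\|\le(l-1)!\,(2/R)^{l-1}B\le\frac{2B}R\,2^{-(l-2)},\qquad2\le l\le J.
\]
The sum over $l$ in Newton's formula therefore has norm at most $2B/R$.

Next, $\chi'(0)-P'(0)=(-1)^JJ!\,\chi[0,0,1,\dots,J]$, where the last factor is a divided difference of order $J+1$. By the Hermite--Genocchi formula, it is an average of $\chi^{(J+1)}/(J+1)!$ over $[0,J]$. Using Cauchy's estimate again,
\[
\|\chi'(0)-P'(0)\|\le J!\,(2/R)^{J+1}M\le\frac2R\,2^{-J}M.
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Anari et~al.(2020)]{ALO} N.~Anari, K.~Liu and S.~Oveis Gharan (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}.

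\bibitem[Anari et~al.(2022)]{AJKPV} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham and T.-D. Vuong (2022). Entropic independence: optimal mixing of down-up random walks. \emph{STOC}.

\bibitem[Andrieu et~al.(2018)]{ALV} C.~Andrieu, A.~Lee and M.~Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24.

\bibitem[Bach(2017)]{Bach} F.~Bach (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18.

\bibitem[Barron(1993)]{Barron} A.~R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39.

\bibitem[Bauerschmidt and Bodineau(2019)]{BB} R.~Bauerschmidt and T.~Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.

\bibitem[Boban et~al.(2026)]{BLO} M.~Boban, A.~Li and S.~Oveis Gharan (2026). Rank-1-perturbed trickledown theorems: mixing time of Glauber dynamics for the Sherrington--Kirkpatrick model up to $\beta\le\frac12+\varepsilon$. arXiv:2609.13138.

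\bibitem[Brascamp and Lieb(1976)]{BL} H.~J. Brascamp and E.~H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22.

\bibitem[Chewi et~al.(2024)]{CNZ} S.~Chewi, A.~Nitanda and M.~S. Zhang (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.

\bibitem[Chizat(2022)]{Chizat} L.~Chizat (2022). Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}

\bibitem[Dombry and Duchamps(2022)]{DD} C.~Dombry and J.-J. Duchamps (2022). A large-sample theory for infinitesimal gradient boosting. arXiv preprint.

\bibitem[Eldan et~al.(2022)]{EKZ} R.~Eldan, F.~Koehler and O.~Zeitouni (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182.

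\bibitem[Ge et~al.(2021)]{GLLR} R.~Ge, H.~Lee, J.~Lu and A.~Risteski (2021). Efficient sampling from the Bingham distribution. \emph{ALT}.

\bibitem[G\"obel et~al.(2026)]{Goebel} A.~G\"obel, M.~Jenssen, M.~Michelen, M.~Pappik, W.~Perkins and L.~Schiller (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

\bibitem[Holley and Stroock(1987)]{HS} R.~Holley and D.~Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46.

\bibitem[Hron et~al.(2022)]{Hron} J.~Hron, R.~Novak, J.~Pennington and J.~Sohl-Dickstein (2022). Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. \emph{ICML}.

\bibitem[Izmailov et~al.(2021)]{IVHW} P.~Izmailov, S.~Vikram, M.~D. Hoffman and A.~G. Wilson (2021). What are Bayesian neural network posteriors really like? \emph{ICML}.

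\bibitem[Kappen and Rodr\'iguez(1998)]{KR} H.~J. Kappen and F.~B. Rodr\'iguez (1998). Efficient learning in Boltzmann machines using linear response theory. \emph{Neural Comput.} 10.

\bibitem[Kondratiev et~al.(2013)]{KKO} Y.~Kondratiev, T.~Kuna and N.~Ohlerich (2013). Spectral gap for Glauber type dynamics for a special class of potentials. \emph{Electron. J. Probab.} 18.

\bibitem[McDonald and Barron(2024)]{MB} C.~McDonald and A.~R. Barron (2024). Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

\bibitem[Mikulincer and Sohn(2025)]{MS} D.~Mikulincer and Y.~Sohn (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv preprint.

\bibitem[Neal(1996)]{Neal} R.~M. Neal (1996). \emph{Bayesian Learning for Neural Networks}. Springer.

\bibitem[Nitanda et~al.(2022)]{NWS} A.~Nitanda, D.~Wu and T.~Suzuki (2022). Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}.

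\bibitem[Oppenheim(2018)]{Opp} I.~Oppenheim (2018). Local spectral expansion approach to high dimensional expanders part I: descent of spectral gaps. \emph{Discrete Comput. Geom.} 59.

\bibitem[Parhi and Nowak(2023)]{PN} R.~Parhi and R.~D. Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory} 69.

\bibitem[Wang(2024)]{Wang} S.~Wang (2024). Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.

\end{thebibliography}

\end{document}
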